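\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Asymptotic Bayes risk of semi-supervised learning\\ with feature-dependent uncertain labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
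\maketitle

\begin{abstract}
We determine the limiting Bayes risk of semi-supervised classification on a high-dimensional Gaussian mixture when the errors, confidence and abstentions of the annotator may depend on the sample being labeled. The limit holds for any number of classes and is given by a finite-dimensional variational problem. For labels that ignore the features, we obtain a complete proof of the formula of L\'eger and Couillet and of its multi-task version, and show that its fixed point is unique. For general labels, the confidences do not determine the risk: labels of the same confidence can be useless, or more useful than the true classes.
\end{abstract}

\section{Introduction}

Semi-supervised learning builds a classifier from a sample in which only some points carry label information. This information is often uncertain, and the uncertainty usually depends on the point. A human annotator hesitates on ambiguous samples, and a pre-trained classifier errs on a particular region of the feature space.

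For Gaussian mixtures whose dimension is comparable to the sample size, the smallest achievable error has been studied when the labeling ignores the features. Lelarge and Miolane \cite{LM} proved a formula for two classes and exact labels. Nguyen and Couillet \cite{NC} derived its multi-task version under a replica symmetry assumption, and L\'eger and Couillet \cite{LC} extended that derivation to uncertain labels for one task. These are spiked matrix models, whose mutual information is known rigorously \cite{Mio,Ree}.

Feature-dependent labels destroy this structure. In fixed dimension, Ahfock and McLachlan \cite{AM} found that labels missing near the decision boundary can be worth more than complete labels. A recent high-dimensional study \cite{WWM} gives an estimator and simulations for this setting, but no limiting risk. In statistical physics, Reimann and Van den Broeck \cite{RV} treated general distributions with one hidden direction by the replica method. For standard Gaussian inputs, with no mixture, the corresponding free energy was established in \cite{GLM} for one direction and in \cite{Com} for several. The latter work uses a technical assumption, which its authors note can be avoided by the method of \cite{Ree}, and it controls the overlap only in the presence of side information.

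The present article has three aims:
\begin{itemize}
\item Compute the Bayes risk, without side information, when the annotation depends on the class and on finitely many unknown projections of the features.
\item Deduce the formulas of \cite{LC,NC} at every sampling ratio, as soon as each task has some label information, and prove that their equations have a single solution.
\item Describe what changes when the labels depend on the features.
\end{itemize}

Section \ref{sec:model} sets up the model and recalls the result of \cite{LC}. Section \ref{sec:main} contains the theorems, which are proved in Section \ref{sec:proof}. Section \ref{sec:app} applies them to specific annotators.

\section{Model and Main Objective}
\label{sec:model}

Fix an integer $k$, a finite set of classes with probabilities $(\pi_y)$, and vectors $m_y\in\R^k$.

\begin{assumption}[Data distribution]\label{a:data}
The matrix $\Theta$ is uniform among $p\times k$ matrices with orthonormal columns. Given $\Theta$, the pairs $(y_i,x_i)_{i\le n}$ are i.i.d., with $y_i\sim\pi$ and $x_i\sim\cN(\Theta m_{y_i},I_p)$.
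\end{assumption}

\begin{assumption}[Labeling]\label{a:label}
Each sample independently receives an annotation
\[
s_i\sim K(\,\cdot\mid y_i,t_i),\qquad t_i=\Theta^\top x_i,
\]
where $K$ is a fixed Markov kernel with values in a standard Borel space. The mutual information $I(s_i;t_i)$ is finite.
\end{assumption}

\begin{assumption}[Growth rate]\label{a:growth}
As $p\to\infty$, $n/p\to c\in(0,\infty)$.
\end{assumption}

An annotation may be a class, a vector of probabilities, or the symbol ``unlabeled''. The columns of $\Theta$ span the class means and any further directions used by the annotator. The law of $(y_i,t_i,s_i)$ depends neither on $p$ nor on $\Theta$, and we write $(y,t,s)$ for a generic copy. No regularity is required of $K$. The information $I(s;t)$ is finite whenever $s$ takes finitely many values, or $K$ does not depend on $t$.

The learner knows $(\pi,m,K)$ and observes $\cD=(s_i,x_i)_{i\le n}$. A test sample $(y',s',x')$ is drawn with the same $\Theta$ and $m$, and with its own $(\pi',K')$ satisfying the same assumptions. We study the Bayes risk
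\[
\cR_n=\inf_{\hat y}\ \PP\big(\hat y(\cD,s',x')\neq y'\big).
\]
A constant $s'$ describes an unlabeled point. The choice $(\pi',K')=(\pi,K)$ describes the recovery of the true class of a training point.

The setting of \cite{LC} is $k=1$, $y=\pm1$, $m_y=y\sqrt\lambda$, with $K$ independent of $t$. The annotation then matters only through the confidence $\eps=\E[y\mid s]$. For a sign $\sigma$ of mean $\eps$ and an independent $Z\sim\cN(0,1)$, put
\[
F_\eps(q)=\E\big[\E[\sigma\mid\sqrt q\,\sigma+Z]^2\big],\qquad \cQ(x)=\PP(Z>x).
\]
Theorem 1 of \cite{LC} states that the risk on an unlabeled point tends to $\cQ(\sqrt{q_u})$, where
\begin{equation}\label{eq:LC}
q_u=\lambda\frac{\lambda cq_v}{1+\lambda cq_v},\qquad q_v=\E F_\eps(q_u).
\end{equation}
(The growth assumption of \cite{LC} is written with $p/n$, but its equations correspond to $c=\lim n/p$.) Our objective is to find and prove the formula for a general kernel $K$.

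\section{Main Results}
\label{sec:main}

We write $\preceq$ for the semidefinite order, $A\cdot B=\tr(A^\top B)$, $\|A\|^2=A\cdot A$, and $\cS=\{Q:0\preceq Q\preceq I_k\}$. A matrix $A\in\R^{d\times k}$ is a \emph{contraction} if $A^\top A\in\cS$. For such a matrix, let
\[
P_A=\text{law of }\big(s,\ At+(I_d-AA^\top)^{1/2}z\big),
\]
with $z\sim\cN(0,I_d)$ independent of $(y,t,s)$. Thus $P_\Theta$ is the law of a sample given $\Theta$, and under $P_0$ the features are pure noise. For $Q\in\cS$, define
\[
\Psi(Q)=\KL(P_{Q^{1/2}}\|P_0),\qquad
J(Q)=-\tfrac12\big(\tr Q+\log\det(I-Q)\big),\qquad
\Phi_c(Q)=c\Psi(Q)-J(Q).
\]
Finally, let $\cR(Q)$ be the Bayes error for predicting $y'$ from $s'$ and $Q^{1/2}t'+(I-Q)^{1/2}z$. None of these functions involves $p$.

Without labels the classes may be known only up to a permutation. The next condition excludes such ambiguities.

\begin{assumption}[Identifiability]\label{a:id}
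If $A,B\in\R^{2k\times k}$ are contractions with $A^\top A=B^\top B$ and $P_A=P_B$, then $A=B$.
\end{assumption}

\begin{theorem}\label{th:main}
Under Assumptions \ref{a:data}--\ref{a:growth}:
\begin{enumerate}
\item[(i)] $\Phi_c$ has a greatest maximizer $Q^\star(c)$ on $\cS$ for the order $\preceq$. It is nondecreasing in $c$, and it is the only maximizer for all $c$ outside a countable set.
\item[(ii)] For every $c$, $\liminf\cR_n\ge\cR(Q^\star(c))$.
\item[(iii)] If Assumption \ref{a:id} holds and the maximizer is unique, then
\[
\cR_n\longrightarrow\cR(Q^\star(c)),
\]
and $M=\E[\Theta\mid\cD]$ satisfies $M^\top M\to Q^\star(c)$ in $L^2$.
\end{enumerate}
\end{theorem}

For an unlabeled test point from two equiprobable classes, the limit is $\cQ(\sqrt{q_u})$ with $q_u=\frac14(m_1-m_2)^\top Q^\star(m_1-m_2)$. The countable set can be nonempty (Section \ref{sec:jump}).

\begin{remark}\label{r:id}
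Under $P_A$, the mean of the features given $s$ is $A\,\E[t\mid s]$. Hence Assumption \ref{a:id} holds whenever $\E\big[\E[t\mid s]\,\E[t\mid s]^\top\big]\succ0$.
\end{remark}

For binary tasks with feature-independent labels, there is no exceptional $c$. Let a class be a pair $y=(\tau,\sigma)$, where the task $\tau$ has probability $\alpha_\tau>0$ and $\sigma=\pm1$. Let $m_y=\sigma m_\tau$, where the $m_\tau$ are nonzero and span $\R^k$.

\begin{theorem}\label{th:soft}
In this model, suppose that $s$ reveals $\tau$, that $K$ does not depend on $t$, and that $\eps=\E[\sigma\mid s]$ satisfies $\E[\eps^2\mid\tau]>0$ for each $\tau$. For every $c>0$, the system
\begin{equation}\label{eq:multi}
q_{u,\tau}=m_\tau^\top\Lambda(I+\Lambda)^{-1}m_\tau,\qquad
\Lambda=c\sum_\tau\alpha_\tau q_{v,\tau}\,m_\tau m_\tau^\top,\qquad
q_{v,\tau}=\E[F_\eps(q_{u,\tau})\mid\tau]
\end{equation}
has exactly one nonnegative solution. The Bayes risk on an unlabeled point of task $\tau$ with uniform sign tends to $\cQ(\sqrt{q_{u,\tau}})$.
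\end{theorem}

With one task, \eqref{eq:multi} is \eqref{eq:LC}. With $\eps\in\{0,\pm1\}$, it is the system of \cite{NC}.

\begin{remark}
The limit \eqref{eq:LC} also holds for deterministic confidences $\eps_i$ whose empirical law tends to some $\nu\ne\delta_0$. Changing the sign of $x_i$ makes $\eps_i\ge0$, and changing it at random lowers $\eps_i$ at will. The risk is therefore nonincreasing in each $|\eps_i|$. Take an i.i.d.\ sample from $\nu$, raise (respectively lower) its absolute values by $\gamma$ within $[0,1]$, and reset each to $1$ (respectively $0$) with probability $\gamma$. By the Glivenko--Cantelli theorem, the order statistics of these two samples bracket those of $(|\eps_i|)$ with probability tending to one. Now let $\gamma\to0$: the solution of \eqref{eq:LC}, being unique, is continuous in $\nu$.
\end{remark}

On the mixture of \cite{LC}, feature dependence leaves the equation for $q_u$ intact and changes the one for $q_v$.

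\begin{corollary}\label{cor}
Let $k=1$, $y$ uniform on $\{\pm1\}$ and $m_y=y\sqrt\lambda$ with $\lambda>0$. Let the test point be unlabeled, with $\pi'=\pi$. If $(s,t)$ and $(s,-t)$ have the same law, then $\cR_n=1/2$. Otherwise, for all $c$ outside a countable set, $\cR_n\to\cQ(\sqrt{q_u})$ with $q_u=\lambda q$, where $q$ maximizes $\Phi_c$. Every maximizer satisfies
\begin{equation}\label{eq:new}
q_u=\lambda\frac{\lambda cq_v}{1+\lambda cq_v},\qquad
q_v=1+\frac{1-q-\E\Var(t\mid s,v)}{\lambda(1-q)^2},
\end{equation}
where $v=\sqrt q\,t+\sqrt{1-q}\,Z$. Moreover,
\begin{equation}\label{eq:qv}
q_v\ge\E\big[\E[t\mid s]^2\big]/\lambda.
\end{equation}
\end{corollary}

\begin{proof}
In the symmetric case the posterior is invariant under $\Theta\mapsto-\Theta$, so $\cR_n=1/2$. For bounded $f$, put $\chi_f(r)=e^{r^2/2}\E[f(s)e^{irt}]$. Under $P_A$, the mean of $f(s)e^{iu^\top x}$ is $e^{-\|u\|^2/2}\chi_f(A^\top u)$. Suppose $P_A=P_B$, $\|A\|=\|B\|$ and $A\ne B$. Taking $u$ proportional to $A-B$ shows that every $\chi_f$ is even, which is the symmetric case. So Assumption \ref{a:id} holds in all other cases, and Theorem \ref{th:main} applies.

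Next, $\Psi(q)=\frac12(\lambda q-\log(1-q))-I(t;v\mid s)$. The I-MMSE formula \eqref{eq:gsv} below gives $2\Psi'(q)=\lambda q_v$. A maximizer lies in $[0,1)$, and it is a critical point because $\Phi_c'(0)\ge0$. Thus $\lambda cq_v=q/(1-q)$, which is \eqref{eq:new}. For $k=1$, Lemma \ref{l:smooth} below shows that $\Psi$ is convex, and $\Psi'(q)\ge\Psi'(0)$ is \eqref{eq:qv}.
\end{proof}

Since $\Var(t\mid y,v)=1-q$, exact labels on all points give $q_v=1$. Equation \eqref{eq:new} says that an annotation is valued by how well it predicts the margin $t$. In \eqref{eq:LC} one always has $q_v\le1$, whereas here $q_v$ can exceed $1$.

\section{Proofs}
\label{sec:proof}

We first compute the effect of one additional sample on the free energy, and then the free energy itself. Its lower bound is a discrete form of adaptive interpolation \cite{BM}, with the order-preserving paths of Reeves \cite{Ree}. Its upper bound is a comparison argument from the Hamilton--Jacobi approach \cite{DM}. Both use Gaussian side information, which Assumption \ref{a:id} lets us remove at the end.

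We use the I-MMSE formula \cite{GSV}: if $X$ is square integrable and $z$ is an independent standard Gaussian vector, then
\begin{equation}\label{eq:gsv}
\frac{d}{d\gamma}I(X;\sqrt\gamma X+z)=\frac12\E\big\|X-\E[X\mid\sqrt\gamma X+z]\big\|^2 .
\end{equation}
The letter $\omega$ denotes a concave nondecreasing function with $\omega(0+)=0$. It does not depend on $p$ and may change from line to line.

\subsection{The reduced model}

Let $\E_0$ denote expectation under $P_0$, let $g=dP_{I_k}/dP_0$, and put $\phi(u)=u\log u$. Then
\[
\E_0\phi(g)=\Psi(I)=I(s;t)+\KL\big(\text{law of }t\,\|\,\cN(0,I_k)\big)<\infty.
\]
For a function $f(s,t)$ and a contraction $A$, set
\[
f_A(s,x)=\E f\big(s,A^\top x+(I-A^\top A)^{1/2}\xi\big),\qquad\xi\sim\cN(0,I_k).
\]
Gaussian conditioning gives $dP_A/dP_0=g_A$, so $\KL(P_A\|P_0)=\Psi(A^\top A)$. Call $\bar f=\int f_A\,\nu(dA)$ an \emph{average} of $f$, for any probability measure $\nu$. Jensen's inequality gives
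\begin{equation}\label{eq:jensen}
\E_0\chi(\bar f)\le\E_0\chi(f)\qquad\text{for convex }\chi.
\end{equation}
For $N\ge1$, write $\phi(u)=\phi(u\wedge N)+(\phi(u)-\phi(N))_+$. The first term is bounded and uniformly continuous. The second is convex and nondecreasing, and $\E_0(\phi(g\vee1)-\phi(N))_+\to0$ as $N\to\infty$. Hence, if $u,u'$ are averages of functions lying between $0$ and $g\vee1$,
\begin{equation}\label{eq:ui}
|\E_0\phi(u)-\E_0\phi(u')|\le\omega(\E_0|u-u'|).
\end{equation}

Clip $g$ to $[1/N,N]$ and apply $f\mapsto f_{rI}$ with $r<1$. The resulting function $\tilde g$ is bounded above and below, and has bounded derivatives of all orders in $t$. It is arbitrarily close to $g$ in $L^1(P_0)$ for $N$ large and $r$ close to $1$. By \eqref{eq:jensen}, $\E_0|g_A-\tilde g_A|\le\E_0|g-\tilde g|$ for all $A$. In particular $A\mapsto P_A$ is continuous in total variation.

\begin{lemma}\label{l:smooth}
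On $\cS$, $\Psi$ is a uniform limit of $C^1$ functions $\tilde\Psi$ such that $0\preceq\nabla\tilde\Psi(Q)\preceq\nabla\tilde\Psi(Q')$ whenever $Q\preceq Q'$. In particular $\Psi$ is continuous and nondecreasing.
\end{lemma}

\begin{proof}
Put $G_Q(s,w)=\E\tilde g(s,w+(I-Q)^{1/2}\xi)$ and $\tilde\Psi(Q)=\E\phi(G_Q(s,w))$, where $w\sim\cN(0,Q)$ is independent of $s$. Uniform approximation follows from \eqref{eq:ui}. Differentiating both Gaussian covariances gives
\[
\nabla\tilde\Psi(Q)=\tfrac12\E\big[\nabla_w^2\phi(G_Q)-\phi'(G_Q)\nabla_w^2G_Q\big]
=\tfrac12\E\big[\nabla_wG_Q\nabla_wG_Q^\top/G_Q\big]\succeq0.
\]
If $Q\preceq Q'$, then $G_Q(s,w)=\E G_{Q'}(s,w+(Q'-Q)^{1/2}\xi)$, and likewise for the gradients. The map $(b,a)\mapsto bb^\top/a$ is convex for $\preceq$ on $a>0$, so Jensen's inequality concludes.
\end{proof}

The next lemma extends the second moment computation of \cite{NC} to general annotations.

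\begin{lemma}\label{l:pred}
Let $\Theta_1,\Theta_2$ be independent, with a common law $\nu$ on $p\times k$ matrices with orthonormal columns. Let $M=\E\Theta_1$ and $\bar P=\int P_\Theta\,\nu(d\Theta)$. For every $Q\in\cS$,
\[
\|\bar P-P_M\|_\TV+|\KL(\bar P\|P_0)-\Psi(Q)|\le\omega\big(\E\|\Theta_1^\top\Theta_2-Q\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $\gamma=\E\|\Theta_1^\top\Theta_2-Q\|^2$. We have $\E_0[\tilde g_A\tilde g_B]=\Gamma(A^\top B)$, where $\Gamma(R)=\E[\tilde g(s,\xi)\tilde g(s,\xi')]$ for jointly Gaussian standard vectors with cross-covariance $R$, independent of $s$. The function $\Gamma$ is Lipschitz because $\nabla_t\tilde g$ is bounded. By Jensen's inequality, $\Theta_1^\top M$ and $M^\top M$ are also within $\sqrt\gamma$ of $Q$ in $L^2$. Therefore
\[
\E_0\Big(\int\tilde g_\Theta\,d\nu-\tilde g_M\Big)^2
=\E\big[\Gamma(\Theta_1^\top\Theta_2)-2\Gamma(\Theta_1^\top M)+\Gamma(M^\top M)\big]\le4\,\mathrm{Lip}(\Gamma)\sqrt\gamma.
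\]
Replacing $\tilde g$ by $g$ costs at most $2\E_0|g-\tilde g|$ in $L^1$, which is arbitrarily small. So the total variation term tends to $0$ with $\gamma$, uniformly in $p,\nu,Q$. The same holds for the other term, by \eqref{eq:ui} and the continuity of $\Psi$. Both terms are bounded, so a concave modulus exists.
\end{proof}

\subsection{Side information and concentration}

For a $k\times k$ matrix $H\succeq0$, let $Y_H=\sqrt p\,\Theta H^{1/2}+W$, where $W$ is an independent standard Gaussian matrix. Let $\cD_{j,H}$ consist of $Y_H$ and the first $j$ annotated samples. Its likelihood ratio with respect to pure noise is
\[
Z_{j,H}=\int\prod_{i\le j}g(s_i,\theta^\top x_i)\,\exp\Big(\sqrt p\,(Y_HH^{1/2})\cdot\theta-\frac p2\tr H\Big)d\theta,
\]
where $d\theta$ is the law of $\Theta$. Define
\begin{gather*}
f_j(H)=\tfrac1p\E\log Z_{j,H},\qquad \Delta_j(H)=p\,[f_{j+1}(H)-f_j(H)],\\
M_{j,H}=\E[\Theta\mid\cD_{j,H}],\qquad Q_j(H)=\E[M_{j,H}^\top M_{j,H}]\in\cS.
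\end{gather*}
By the chain rule, $\Delta_j(H)=\E\,\KL(\bar P_{j,H}\|P_0)\in[0,\Psi(I)]$, where $\bar P_{j,H}$ is the posterior mixture of the laws $P_\Theta$.

Observing $Y_H$ and $Y_D$ with independent noises is equivalent to observing $Y_{H+D}$, and the two likelihood ratios have the same law. By Jensen's inequality, $Q_j(H)$ and $\Delta_j(H)$ are therefore nondecreasing in $j$ and in $H$. For $D\succeq0$, formula \eqref{eq:gsv}, applied conditionally on $\cD_{j,H}$, gives
\begin{equation}\label{eq:immse}
f_j(H+D)-f_j(H)=\frac12\int_0^1D\cdot Q_j(H+aD)\,da.
\end{equation}
In particular $f_j$ is nondecreasing and Lipschitz, uniformly in $j$ and $p$.

For $\delta>0$, put $\kappa_j^\delta(H)=\tr[Q_j(H+\delta I)-Q_j(H)]$. As in \cite{Ree}, we control the fluctuations of the overlap through those of the free energy.

\begin{lemma}\label{l:conc}
Let $\Theta_1,\Theta_2$ be independent draws from the posterior given $\cD_{j,H}$. For fixed $\delta$, as $p\to\infty$, uniformly over bounded $j/p$ and $H$,
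\begin{align}
\E\|\Theta_1^\top\Theta_2-Q_j(H)\|^2&\le C_k\sqrt{\kappa_j^\delta(H)}+o(1),\label{eq:conc}\\
|\Delta_j(H)-\Psi(Q_j(H))|&\le\omega(\kappa_j^\delta(H))+o(1).\label{eq:cav}
\end{align}
\end{lemma}

\begin{proof}
Write $Z=Z_{j,H}$, $M=M_{j,H}$ and $\kappa=\kappa_j^\delta(H)\le k$.

\emph{Step 1: $\E|\log Z-\E\log Z|=o(p)$.} Let $Z^{(i)}$ be $Z$ with sample $i$ omitted, and $\ell_i=\log(Z/Z^{(i)})$. Given the other observations, sample $i$ has a density $\bar g$ which is an average of $g$, and $\ell_i=\log\bar g(s_i,x_i)$. Hence, for $b\ge0$,
\[
\PP(\ell_i<-b)\le e^{-b},\qquad \E(\ell_i-b)_+\le\E_0[g(\log g-b)_+],
\]
the second bound by \eqref{eq:jensen}. So the $\ell_i$ are uniformly integrable. Reveal $(\Theta,W)$, and then the samples one by one. The $i$-th martingale difference of $\log Z$ equals that of $\ell_i$, since the samples are independent given $\Theta$. Clipping $\ell_i$ to $[-b,b]$ and using orthogonality of martingale differences,
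\[
\E\big|\log Z-\E[\log Z\mid\Theta,W]\big|\le b\sqrt j+2j\max_i\E(|\ell_i|-b)_+.
\]
This is $o(p)$ for $b=p^{1/4}$. The conditional mean is $\sqrt{p\tr H}$-Lipschitz in $W$, so its variance given $\Theta$ is at most $p\tr H$ by the Gaussian Poincar\'e inequality. Finally $\E[\log Z\mid\Theta]$ is constant, by rotation invariance.

\emph{Step 2: posterior fluctuations.} Let $\Sigma$ be the posterior covariance of $\Theta$, seen as a vector in $\R^{pk}$, and let $e$ be its largest eigenvalue. Then $e\le\tr\Sigma\le k$. An independent observation $Y_{\delta I}$ lowers the expected squared error by $\kappa$. Given $\cD_{j,H}$, the best affine estimator already lowers it by at least $\delta pe^2/(1+\delta pe)$. Thus $\E e^2\le(k+1)\kappa$ once $\delta p\ge1$. With $E_a=\Theta_a-M$,
\[
\Theta_1^\top\Theta_2-M^\top M=E_1^\top E_2+E_1^\top M+M^\top E_2.
\]
Each of the three terms has posterior mean squared norm at most $k^2e$. Hence $\E\|\Theta_1^\top\Theta_2-M^\top M\|^2\le C_k\sqrt\kappa$.

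\emph{Step 3: fluctuations of $M^\top M$.} Fix a unit vector $u$ and put $D=\delta uu^\top$. Let $M_a$ be the posterior mean given $\cD_{j,H}$ and an additional observation $Y_{aD}$. Realize $Z_{j,H+D}$ with such an observation at $a=1$. The conditional form of \eqref{eq:immse} reads
\[
X:=\frac2{\delta p}\E[\log Z_{j,H+D}-\log Z\mid\cD_{j,H}]=\int_0^1\E\big[\|M_au\|^2\mid\cD_{j,H}\big]da.
\]
So $X-\|Mu\|^2$ is nonnegative, with mean at most $\kappa$. Step 1 gives $\E|X-\E X|=o(1)$. Consequently
\[
\E|u^\top(M^\top M-Q_j(H))u|\le2\kappa+o(1).
\]
Polarization, boundedness and Step 2 give \eqref{eq:conc}. Lemma \ref{l:pred} and the concavity of $\omega$ then give \eqref{eq:cav}.
\end{proof}

\subsection{The free energy}

Define
\[
U(c,H)=\max_{Q\in\cS}\big\{\Phi_c(Q)+\tfrac12H\cdot Q\big\}.
\]
The function $J$ is strictly convex. At $c=0$ the only maximizer is $H(I+H)^{-1}$, and $U(0,H)=\frac12(\tr H-\log\det(I+H))$.

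\begin{lemma}\label{l:init}
We have $f_0(H)\ge U(0,H)$, and $f_0(H)\to U(0,H)$ uniformly on bounded sets.
\end{lemma}

\begin{proof}
Put $\iota(H)=I(\Theta;Y_H)/p=\frac12\tr H-f_0(H)$. The entries of $\sqrt p\,\Theta$ are uncorrelated with variance $1$. Since Gaussian laws maximize entropy, $\iota(H)\le\frac12\log\det(I+H)$.

Conversely, a standard Gaussian $p\times k$ matrix factors as $G=\sqrt p\,\Theta S$, where $S=(G^\top G/p)^{1/2}$ is independent of the uniform matrix $\Theta$. For $Y=GH^{1/2}+W$,
\[
\tfrac p2\log\det(I+H)=I(S,\Theta;Y)\le I(S;Y\mid\Theta)+I(\Theta;Y\mid S)=O(\log p)+p\,\E\,\iota(SHS).
\]
Indeed, given $\Theta$, the statistic $\Theta^\top Y$ is sufficient for $S$ and has $k^2$ coordinates of power $O(p)$. As $S\to I$ in $L^2$ and $\iota$ is uniformly Lipschitz, the lemma follows.
\end{proof}

\begin{proposition}\label{p:free}
If $n/p\to c$, then $f_n(H)\to U(c,H)$ for every $H\succeq0$.
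\end{proposition}

\begin{proof}[Proof of the lower bound]
Fix $Q\in\cS$ with $J(Q)<\infty$, numbers $\eta,\delta\in(0,1)$, and $\tilde\Psi$ from Lemma \ref{l:smooth} with $|\tilde\Psi-\Psi|\le\eta$. The matrix
\[
B(Q')=\int_0^1\nabla\tilde\Psi\big((1-a)Q+aQ'\big)da
\]
is bounded, positive semidefinite and nondecreasing in $Q'$. It satisfies
\begin{equation}\label{eq:secant}
\Psi(Q')-B(Q')\cdot Q'\ge\Psi(Q)-B(Q')\cdot Q-2\eta.
\end{equation}
We remove the samples one by one, and compensate with side information. For $r\in[0,2]$, set $H_n=H+rI$ and, for $j=n-1,\dots,0$,
\[
Q_j'=Q_j(H_{j+1}),\qquad B_j=B(Q_j'),\qquad H_j=H_{j+1}+\tfrac2pB_j.
\]
These matrices are bounded uniformly in $p$. Since $B\circ Q_j$ is nondecreasing, downward induction gives $H_j(r')\succeq H_j(r)+(r'-r)I$ for $r'\ge r$. So $r\mapsto\tr Q_j'(r)$ is nondecreasing with values in $[0,k]$, and
\[
\kappa_j^\delta(H_{j+1}(r))\le\bar\kappa_j(r):=\tr Q_j'(r+\delta)-\tr Q_j'(r),\qquad
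\frac1\eta\int_0^\eta\bar\kappa_j(r)\,dr\le\frac{k\delta}\eta.
\]
For large $p$ we have $H_j\preceq H_{j+1}+\delta I$, so \eqref{eq:immse} gives
\[
p[f_j(H_j)-f_j(H_{j+1})]\le B_j\cdot Q_j'+C_\eta\bar\kappa_j.
\]
Together with \eqref{eq:cav} and \eqref{eq:secant}, this yields
\[
p[f_{j+1}(H_{j+1})-f_j(H_j)]\ge\Psi(Q)-B_j\cdot Q-2\eta-\omega(\bar\kappa_j)-C_\eta\bar\kappa_j-o(1).
\]
Sum over $j$ and use $\frac1p\sum_jB_j=\frac12(H_0-H_n)$. Lemma \ref{l:init} gives $f_0(H_0)-\frac12H_0\cdot Q\ge-J(Q)$. Averaging over $r\in[0,\eta]$, with $\omega$ concave, we get
\[
f_n(H+\eta I)\ge\tfrac12H\cdot Q-J(Q)+\frac np\Big[\Psi(Q)-2\eta-\omega\Big(\frac{k\delta}\eta\Big)-C_\eta\frac{k\delta}\eta\Big]-o(1).
\]
Let $p\to\infty$, then $\delta\to0$, then $\eta\to0$, and maximize over $Q$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Fix $\eta\in(0,1/2)$ and put
\[
\vartheta=\eta+\sup\{\Psi(Q')-\Psi(Q):Q,Q'\in\cS,\ Q'\preceq Q+3\eta I\}.
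\]
By compactness and Lemma \ref{l:smooth}, $\vartheta\to0$ as $\eta\to0$. Let $dQ$ be the uniform probability on $(1-\eta)\cS$. For $\beta\ge1$ and $a\ge0$, define
\[
L(Q)=a\Psi(Q)+\tfrac12H\cdot Q-J(Q),\qquad
V(a,H)=\frac1\beta\log\int e^{\beta L(Q)}dQ+\eta\tr H.
\]
Let $\E_\beta$ refer to the probability proportional to $e^{\beta L}dQ$, and put $\bar Q=\E_\beta Q$. Then $\partial_aV=\E_\beta\Psi\ge0$ and $\nabla_HV=\frac12\bar Q+\eta I$. The second derivatives of $V$ are bounded by a constant $C_\beta$.

Consider, for $0\le j\le n$ and $H\succeq0$,
\[
\Xi(j,H)=f_j(H)-V(j/p,H)-\vartheta j/p.
\]
We have $\Xi(0,0)\ge0$ and $f_j(H)\le\frac12\tr H+\frac jp\Psi(I)$. Restricting the integral to $Q\succeq(1-\frac32\eta)I$ gives $V\ge(\frac12+\frac\eta4)\tr H-C_\eta$. Thus $\Xi$ attains its maximum with $(j/p,H)$ in a bounded set that does not depend on $p$ or $\beta$. By Laplace's principle, we can fix $\beta$ such that, on this set,
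\begin{equation}\label{eq:lap}
\E_\beta L\ge\frac1\beta\log\int e^{\beta L}dQ\ge\max_{(1-\eta)\cS}L-\frac{\eta^2}3.
\end{equation}
The first inequality is the nonnegativity of relative entropy. Comparing with $L(\bar Q)$ and using the convexity of $J$, we obtain
\begin{equation}\label{eq:super}
a\,[\E_\beta\Psi-\Psi(\bar Q)]\ge-\eta^2/3.
\end{equation}
Since $J((1-\eta)Q)\le J(Q)$, \eqref{eq:lap} also gives $V(0,H)\ge U(0,H)-\eta^2/3$ on this set.

Let $(j,H)$ maximize $\Xi$, and suppose that $a=j/p\ge\eta$. Comparing with $(j-1,H)$ and using \eqref{eq:super},
\begin{equation}\label{eq:below}
\Delta_{j-1}(H)\ge\Psi(\bar Q)+\vartheta-\eta/3-o(1).
\end{equation}
Let $\rho,\delta\in(0,1)$. The mean of $\kappa_j^\delta(H+rI)$ over $r\in[0,\rho^2]$ is at most $k\delta/\rho^2$, so some such $r$ achieves this bound. For a unit vector $u$, \eqref{eq:immse}, monotonicity and maximality give
\begin{align*}
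\tfrac\rho2u^\top Q_j(H+rI)u&\le f_j(H+rI+\rho uu^\top)-f_j(H)\\
&\le V(a,H+rI+\rho uu^\top)-V(a,H)\le\tfrac\rho2(u^\top\bar Qu+2\eta)+C_\beta'\rho^2.
\end{align*}
Fix $\rho$ with $2C_\beta'\rho\le\eta$. Then $Q_j(H+rI)\preceq\bar Q+3\eta I$. By \eqref{eq:cav} and the definition of $\vartheta$,
\[
\Delta_{j-1}(H)\le\Delta_j(H+rI)\le\Psi(\bar Q)+\vartheta-\eta+\omega(k\delta/\rho^2)+o(1).
\]
For $\delta$ small and then $p$ large, this contradicts \eqref{eq:below}.

Hence $j/p<\eta$ for large $p$, and Lemma \ref{l:init} gives
\[
\max\Xi\le f_0(H)+\eta\Psi(I)-V(0,H)\le\eta\Psi(I)+\eta^2/3+o(1).
\]
Now evaluate $\Xi$ at $(n,H)$ for any fixed $H$, use $V\le U+\eta\tr H$, and let $p\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Below, \emph{the double limit} means $p\to\infty$ followed by $\delta\to0$.

\emph{Part (i).} Let $\mathcal M$ be the compact set of maximizers of $\Phi_c$. For $0\preceq D\preceq I$ and $r>0$, \eqref{eq:immse} gives
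\[
\frac2\delta[f_n(\delta D)-f_n(0)]\le D\cdot Q_n(\delta I)\le\frac2r[f_n(\delta I+rD)-f_n(\delta I)].
\]
By the envelope theorem, the right derivative of $r\mapsto2U(c,rD)$ at $0$ is $\max_{Q\in\mathcal M}D\cdot Q$. Let $Q^\star$ be any limit point of $Q_n(\delta I)$ in the double limit. Applying Proposition \ref{p:free} and letting $r\to0$ last, we find
\[
D\cdot Q^\star=\max_{Q\in\mathcal M}D\cdot Q\qquad\text{for all }0\preceq D\preceq I.
\]
So $Q^\star$ dominates every maximizer. It has the same trace as one of them, and therefore equals it. This identifies $Q^\star$ as the greatest maximizer, and shows that
\begin{equation}\label{eq:Qlim}
Q_n(\delta I)\to Q^\star\quad\text{in the double limit}.
\end{equation}
Monotonicity in $c$ follows from that of $Q_n$ in $n$.

The convex function $U(\cdot,0)$ is differentiable outside a countable set. At a point of differentiability, every $Q\in\mathcal M$ has $\Psi(Q)=\partial_cU(c,0)$, and hence $J(Q)=J(Q^\star)$. Since $J$ is strictly increasing for $\preceq$ where it is finite, $Q=Q^\star$.

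\emph{Part (ii).} By \eqref{eq:Qlim}, $\kappa_n^\delta(\delta I)\to0$ in the double limit. By \eqref{eq:conc}, posterior draws given $\cD_{n,\delta I}$ satisfy
\begin{equation}\label{eq:rs}
\E\|\Theta_1^\top\Theta_2-Q^\star\|^2\to0,
\end{equation}
and so $M=M_{n,\delta I}$ satisfies $M^\top M\to Q^\star$ in $L^2$.

Apply Lemma \ref{l:pred} to the test sample, with $(y',s')$ as its annotation. This is allowed because $y'$ takes finitely many values. It shows that the conditional law of $(y',s',x')$ approaches that of $(y',s',Mt'+(I-MM^\top)^{1/2}z)$ in expected total variation. By the polar decomposition of $M$, the Bayes error of the latter law is $\cR(M^\top M)$. Bayes errors are Lipschitz in total variation, which also makes $\cR$ continuous. So the Bayes risk given $\cD_{n,\delta I}$ tends to $\cR(Q^\star)$ in the double limit. It is at most $\cR_n$, which proves (ii).

\emph{Part (iii).} We first show that the side information does not help to predict a new annotated sample. Since $\bar P_{n,0}=\E[\bar P_{n,\delta I}\mid\cD]$,
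\[
\E\,\KL(\bar P_{n,\delta I}\|\bar P_{n,0})=\Delta_n(\delta I)-\Delta_n(0).
\]
As $\Delta_j$ is nondecreasing in $j$, Proposition \ref{p:free} bounds the upper limit in $p$ of this quantity by
\[
\frac{U(c+a,\delta I)-U(c,\delta I)}a-\frac{U(c,0)-U(c-a,0)}a,\qquad0<a<c.
\]
The maximizer is unique, so $U(\cdot,0)$ is differentiable at $c$. The bound therefore vanishes as $\delta\to0$ and then $a\to0$. Pinsker's inequality, \eqref{eq:rs} and Lemma \ref{l:pred} now give
\[
\E\|P_M-\bar P_{n,0}\|_\TV\to0\quad\text{in the double limit}.
\]

Draw a second copy of $Y_{\delta I}$ independently from its conditional law given $\cD$, and let $M'$ be the corresponding posterior mean. Then $\|P_M-P_{M'}\|_\TV$ and $\|M^\top M-M'^\top M'\|$ tend to $0$ in probability. Write $M=OA$ and $M'=OB$, where $O\in\R^{p\times2k}$ has orthonormal columns. The two distances are unchanged when $(M,M')$ is replaced by $(A,B)$. Their sum is a continuous function on the compact set of pairs of contractions in $\R^{2k\times k}$. By Assumption \ref{a:id}, it vanishes only when $A=B$. Consequently, in the double limit,
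\[
2\kappa_n^\delta(0)=2\,\E\|M-M_{n,0}\|^2=\E\|M-M'\|^2\to0.
\]
With \eqref{eq:Qlim}, this gives $Q_n(0)\to Q^\star$. By \eqref{eq:conc} at $H=0$, \eqref{eq:rs} then holds without side information. The argument of part (ii), applied to $\cD$ itself, proves (iii). \qed

\subsection{Proof of Theorem \ref{th:soft}}

For $\eps=0$, the next lemma follows from the concavity of $F_0$ \cite{DAM}. A related uniqueness result, for belief propagation on trees, is due to Yu and Polyanskiy \cite{YP}.

\begin{lemma}\label{l:star}
For every $\eps\in[-1,1]$, $F_\eps(q)$ is nondecreasing and $F_\eps(q)/q$ is nonincreasing on $q>0$.
\end{lemma}

\begin{proof}
If $|\eps|=1$, then $F_\eps=1$. Otherwise write $\eps=\tanh h$. The posterior mean of $\sigma$ is $\tanh(h+q\sigma+\sqrt qZ)$. The argument of $\tanh$ has density $e^{-q/2}\cosh x/\cosh h$ with respect to $\cN(h,q)$. With $X=h+\sqrt qZ$, it follows that
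\[
F_\eps(q)=\frac{e^{-q/2}}{\cosh h}\E[\sinh X\tanh X]=1-\frac{e^{-q/2}}{\cosh h}\E\sech X.
\]
Since $\sech''=\sech-2\sech^3$, we get $F_\eps'(q)=e^{-q/2}\,\E[\sech^3X]/\cosh h\ge0$. Thus $F_\eps-qF_\eps'$ has the sign of $\E w(X)$, where
\[
w(x)=\sinh x\tanh x-q\sech^3x.
\]
This function is even and increasing in $|x|$, and $|h+\sqrt qZ|$ stochastically dominates $|\sqrt qZ|$. So it suffices to treat $h=0$. There, Gaussian integration by parts gives
\[
q\,\E\sech^3X\le q\,\E\sech^2X=\E[X\tanh X]\le\E[\sinh X\tanh X].\qedhere
\]
\end{proof}

Since $\E[t\mid s]=\eps m_\tau$, Remark \ref{r:id} gives Assumption \ref{a:id}. Put $\bar F_\tau(q)=\E[F_\eps(q)\mid\tau]\ge\E[\eps^2\mid\tau]>0$. Under $P_{Q^{1/2}}$ the features are $\sigma Q^{1/2}m_\tau$ plus standard Gaussian noise independent of $(y,s)$. By \eqref{eq:gsv},
\[
\Psi(Q)=\frac12\sum_\tau\alpha_\tau\int_0^{m_\tau^\top Qm_\tau}\bar F_\tau(q)\,dq,
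\]
which is convex in $Q$. Let $Q$ maximize $\Phi_c$, and put $\Lambda=2c\nabla\Psi(Q)$. As $\Psi$ lies above its tangent at $Q$, this point also maximizes $Q'\mapsto\frac12\Lambda\cdot Q'-J(Q')$. Hence $Q=\Lambda(I+\Lambda)^{-1}$. So $q_{u,\tau}=m_\tau^\top Qm_\tau$ solves \eqref{eq:multi}, and this solution determines $Q$.

Every solution has $\Lambda\succ0$, and thus positive coordinates. Suppose there are two distinct solutions, named so that $a=\min_\tau q_{u,\tau}/q_{u,\tau}'<1$. Lemma \ref{l:star} gives $\bar F_\tau(q_{u,\tau})\ge a\bar F_\tau(q_{u,\tau}')$, so $\Lambda\succeq a\Lambda'$. Then
\[
\Lambda(I+\Lambda)^{-1}\succeq a\Lambda'(I+a\Lambda')^{-1}\succ a\Lambda'(I+\Lambda')^{-1}.
\]
It follows that $q_{u,\tau}>aq_{u,\tau}'$ for all $\tau$, a contradiction. The solution and the maximizer are therefore unique for every $c$, and Theorem \ref{th:main}(iii) concludes. \qed

\section{Applications}
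\label{sec:app}

The first three examples are in the setting of Corollary \ref{cor}. Limiting risks are taken at nonexceptional $c$.

\subsection{Three annotators with the same confidence}

Choose $\lambda$ with $\cQ(\sqrt\lambda)=1/4$. Each annotator below returns $s=\pm1$ and is right with probability $3/4$ in each class. All three therefore have $|\eps|=1/2$, and \eqref{eq:LC} would assign them the same risk.
\begin{itemize}
\item The first flips $y$ independently with probability $1/4$. The limiting risk is given by \eqref{eq:LC}.
\item The second returns $\sign t$. Since $\E|t|>\E[yt]=\sqrt\lambda$, \eqref{eq:qv} gives $q_v>1$. The limiting risk is strictly smaller than with exact labels on all points.
\item The third uses $r(t)=\PP(y=\sign t\mid t)\ge1/2$. If $y\ne\sign t$, it returns $y$. Otherwise it returns $y$ with probability $1/(2r(t))$, and $-y$ with the remaining probability. Then $\PP(s=y)=\frac12+\cQ(\sqrt\lambda)=\frac34$, while $s$ is independent of $t$. The risk is $1/2$.
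\end{itemize}
No formula that sees the annotator only through the law of $\eps$ can thus hold in general.

\subsection{Abstention near the boundary}

Let the annotator give the exact label when $|t|>b$ and abstain otherwise, with $0<b\le\sqrt\lambda/2$. Put $a=\PP(|t|\le b)$. Then
\[
\E\big[\E[t\mid s]^2\big]=\frac{\E[yt\,\mathbf 1_{|t|>b}]^2}{1-a}\ge\frac{\lambda(1-a/2)^2}{1-a}>\lambda.
\]
By \eqref{eq:qv}, this partially labeled sample has a strictly smaller limiting risk than the fully labeled one, for every $\lambda$. The phenomenon of \cite{AM} therefore persists when $n$ and $p$ are proportional.

\subsection{A discontinuous risk}
\label{sec:jump}

Let $s=\pm1$ have probability $(1+su(t))/2$ given $(y,t)$, with $u(t)=\frac12\sin2t-e^{-3/2}\sin t$. This function is odd, $|u|<1$, and $\E[Zu(Z)]=0$. Its Hermite expansion thus starts at degree $3$ or more. At $\lambda=0$, bounding relative entropy by the $\chi^2$ divergence gives $0<\Psi(q)\le q^3$ for $q>0$, while $J(q)\ge q^2/4$. Choose $c_1$ large and then $q_0\in(0,1/2)$ small, so that
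\[
c_1\Psi(q_0)<J(q_0),\qquad c_1\Psi(q_0)<\Phi_{c_1}(1/2).
\]
By dominated convergence, both inequalities persist for small $\lambda>0$. The first shows that $q_0$ is not a maximizer for any $c\le c_1$. The second shows that $Q^\star(c_1)>q_0$. Also $Q^\star(c)\to0$ as $c\to0$, because $J(Q^\star)\le c\Psi(I)$. Hence $Q^\star$, and with it the limiting risk, jumps at some $c$. There both one-sided limits maximize $\Phi_c$ and solve \eqref{eq:new}. In contrast with Theorem \ref{th:soft}, the fixed point is no longer unique.

\subsection{Labels from a pre-trained classifier}

Let $k=2$, $y$ uniform on $\{\pm1\}$ and $m_y=y\sqrt\lambda\,e_1$ with $\lambda>0$. A fixed positive fraction of the points, chosen at random, receives $s=\sign(w^\top t)$, and the others receive $s=0$. Here $w$ is a unit vector with $0<w_1<1$. The annotator is thus a linear classifier whose direction $\Theta w$ is unknown and imperfect. Remark \ref{r:id} does not apply, so we check Assumption \ref{a:id} directly.

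Suppose $P_A=P_B$ and $A^\top A=B^\top B=Q$. The law of the features gives $Ae_1=\pm Be_1$. If $Ae_1=-Be_1\ne0$, project the features on $Ae_1$ and deconvolve the Gaussian noise. This shows that $(s,v^\top t)$ and $(s,-v^\top t)$ have the same law, where $v=Qe_1$ has $v_1>0$. Since $(s,t)$ and $(-s,-t)$ also have the same law, $\E[s\mid v^\top t]=0$. However, as $r\to+\infty$, $\E[\sign(w^\top t)\mid v^\top t=r]$ tends to $\sign(v^\top w)$ if $v^\top w\ne0$, and to $1-2\cQ(\sqrt\lambda w_1)>0$ otherwise. This contradiction gives $Ae_1=Be_1$.

Moreover $A\,\E[st]=B\,\E[st]$, and by Gaussian integration by parts the second coordinate of $\E[st]$ is a nonzero multiple of $w_2$. Hence $A=B$. For all $c$ outside a countable set, the risk on an unlabeled point therefore tends to $\cQ(\sqrt{\lambda Q^\star_{11}})$.

\section{Concluding remarks}

The Bayes risk under uncertain labeling is governed by the joint law of the annotation and the hidden projections of the sample. For binary tasks whose annotator ignores the features, this law enters only through the confidences, and the formula of \cite{LC} holds with a unique fixed point. In general, the location of the annotator's errors matters as well as their frequency.

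Theorem \ref{th:main} assumes that the kernel $K$ is known, and its lower bound applies a fortiori to learners who do not know it. It does not cover noiseless real-valued scores, for which $I(s;t)$ is infinite, and it gives no limit at the exceptional values of $c$. We leave open when the limiting risk can be reached in polynomial time, or without knowledge of $K$.

\begin{thebibliography}{99}
\bibitem{LM} M. Lelarge and L. Miolane, ``Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting,'' arXiv:1907.03792, 2019.
\bibitem{NC} M.-T. Nguyen and R. Couillet, ``Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture,'' in \emph{AISTATS}, 2023, arXiv:2303.02048.
\bibitem{LC} V. L\'eger and R. Couillet, ``Asymptotic Bayes risk of semi-supervised learning with uncertain labeling,'' arXiv:2403.17767, 2024.
\bibitem{Mio} L. Miolane, ``Fundamental limits of low-rank matrix estimation: the non-symmetric case,'' arXiv:1702.00473, 2017.
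\bibitem{Ree} G. Reeves, ``Information-theoretic limits for the matrix tensor product,'' arXiv:2005.11273, 2020.
\bibitem{AM} D. Ahfock and G. J. McLachlan, ``An apparent paradox: a classifier based on a partially classified sample may have smaller expected error rate than that if the sample were completely classified,'' \emph{Statistics and Computing}, vol. 30, 2020.
\bibitem{WWM} J. Wu, Y.-G. Wang, and G. J. McLachlan, ``High-dimensional semi-supervised classification under informative label missingness,'' arXiv:2612.16015, 2026.
\bibitem{RV} P. Reimann and C. Van den Broeck, ``Learning by examples from a nonuniform distribution,'' \emph{Phys. Rev. E}, vol. 53, pp. 3989--3998, 1996.
\bibitem{GLM} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol. 116, 2019.
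\bibitem{Com} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborov\'a, ``The committee machine: computational to statistical gaps in learning a two-layers neural network,'' arXiv:1806.05451.
\bibitem{BM} J. Barbier and N. Macris, ``The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Related Fields}, vol. 174, 2019.
\bibitem{DM} T. Dominguez and J.-C. Mourrat, \emph{Statistical Mechanics of Mean-Field Disordered Systems: A Hamilton--Jacobi Approach}. EMS Press, 2024.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{DAM} Y. Deshpande, E. Abbe, and A. Montanari, ``Asymptotic mutual information for the balanced binary stochastic block model,'' \emph{Information and Inference}, vol. 6, 2017.
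\bibitem{YP} Q. Yu and Y. Polyanskiy, ``Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.
\end{thebibliography}

\end{document}
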